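# A Phase Transition in Noisy Truncated SGD on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Truncated SGD (NT-SGD), proposed by Zhou, Li and Banerjee, discards the smallest gradient components up to a fraction $\varepsilon^2$ of the squared gradient norm and then adds Gaussian noise. On a strongly convex loss it forgets its initialization geometrically fast if either the truncation or the noise is switched off. We show that this can fail when both are on, even for a sum of $p$ identical one-dimensional losses. For large dimension and small step size, we determine the exact condition number $L_c(\varepsilon)$ above which such a loss can have several steady states. It tends to $3$ as $\varepsilon\to1$ and is asymptotic to $6/(\pi\varepsilon^4)$ as $\varepsilon\to0$. For every cut rate, we construct a loss with dimension-free condition number on which NT-SGD stays at one of two different loss levels for $e^{\Omega(p)}$ iterations, according to the scale of the initialization. For small cut rates a condition number $O(\varepsilon^{-4})$ suffices, and we prove that this order is optimal in our class. Top-$k$ sparsification has no such transition on the same class.

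## 1 Introduction

Most gradient sparsification methods fix the number of components to keep. Zhou, Li and Banerjee (2021) instead fix the share $1-\varepsilon^2$ of the squared gradient norm, or *energy*, to keep. Their algorithm NT-SGD also adds Gaussian noise after truncating. They bound its gradient norm for a vanishing cut rate, study its escape from saddle points, and give a stability bound that grows with the number of iterations. Their experiments use a constant step size and constant cut rates $\varepsilon^2$ of up to 90%.

These results do not describe where the algorithm ends up when it runs for a long time at a constant cut rate. We ask the simplest version of this question: *on a strongly convex loss, does NT-SGD forget its initialization?* Each ingredient is harmless alone. Without noise, truncated gradient descent converges linearly. Without truncation, the algorithm is Langevin Monte Carlo, and two copies driven by the same noise contract.

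The combination contains a feedback loop. In a steady state, the kept energy equals the average curvature seen by the iterate. A higher cut threshold lets the noise carry coordinates into regions of higher curvature. This raises the kept energy, hence the energy that may be discarded, hence the threshold.

We first determine when this loop can produce several steady states, for separable losses with identical terms. The critical condition number $L_c(\varepsilon)$ is the solution of
$$\int_0^\infty e^{-s}\sqrt{1+\tfrac23(1-\varepsilon^2)L_c\,s}\;ds=\varepsilon^{-2}.\tag{1}$$
At a cut rate of 50% it is only about $10.6$.

Next, we prove that in finite dimension the dependence on the initialization can last exponentially long, at every cut rate. The per-coordinate loss stays bounded from a small initialization, and stays at least of order $(\varepsilon^4L)^{1/3}$ from a larger one, where $L$ is the condition number.

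Finally, we prove two converse results on the same class of losses. NT-SGD always reaches the same steady state when $\varepsilon^4L$ is below an absolute constant. With top-$k$ truncation it does so for every $L$. The transition is therefore caused by choosing the threshold from the energy.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 treats steady states, Section 5 treats long-time behavior, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related work

**Gradient sparsification.** Noise-free gradient descent with a contractive compressor converges linearly on smooth strongly convex functions (Beznosikov et al., 2020). Ajalloeian and Stich (2020) bound the error floor of SGD with biased gradients. Such upper bounds do not say whether the floor depends on the starting point. The energy rule also appears in adaptive finite elements as bulk marking (Dörfler, 1996).

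**Noisy gradient methods.** Langevin Monte Carlo converges rapidly on strongly convex potentials (Dalalyan, 2017; Durmus and Moulines, 2019). With inaccurate gradients, Dalalyan and Karagulyan (2017) bound the distance to the target up to a persistent bias term. Karagulyan and Richtárik (2023) handle compression through error feedback, which NT-SGD does not use. We know of no earlier result in which gradient compression causes exponentially slow mixing on a strongly convex loss.

**Mean-field diffusions.** On our losses, top-$k$ dynamics resemble rank-based diffusions (Shkolnikov, 2010; Jourdain and Reygner, 2012). Hu et al. (2021) study diffusions with quantile-dependent coefficients. Multiple mean-field equilibria are classical for double-well potentials (Dawson, 1983), and Jonasson (2026) obtains exponential mixing times in a mean-field model with a second local minimum. We borrow from this field the idea of describing steady states by a self-consistency equation, along with standard monotone couplings. Our loss has one minimum and no interaction term.

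## 3 Background and Preliminaries

We consider $\mathcal L(\mathbf w)=\sum_{i=1}^p\phi(w_i)$ with exact gradients, and write $g=\phi'$. The function $\phi$ belongs to the following class $\Phi_L$.

**Assumption 1.** The function $\phi$ is even, $\phi(0)=0$, and $1\le\phi''\le L$. Moreover, $\phi''$ is Lipschitz and is nondecreasing on $[0,\infty)$.

Fix $\varepsilon\in(0,1)$, and put $\theta=1-\varepsilon^2$ and $\alpha=\varepsilon^2/\theta$. For a step size $\eta\le1/L$, NT-SGD is
$$\mathbf w_{t+1}=\mathbf w_t-\eta\tilde{\mathbf g}_t+\sqrt{2\eta}\,\boldsymbol\xi_t,\qquad\boldsymbol\xi_t\sim\mathcal N(0,\mathbb I).$$
Here $\tilde{\mathbf g}_t$ keeps the fewest largest-magnitude components of $\nabla\mathcal L(\mathbf w_t)$ that carry at least a fraction $\theta$ of its energy. Ties are kept. The noise normalization loses no generality: variance $2\eta\lambda$ corresponds to the loss $\lambda\phi(\cdot/\sqrt\lambda)$, which is again in $\Phi_L$.

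**Notations.** Let $X_{t,i}=|w_{t,i}|$ and $\langle h\rangle_t=\frac1p\sum_ih(X_{t,i})$. A *test function* is a nonnegative nondecreasing function on $[0,\infty)$ of polynomial growth. The *cut radius* $r_t$ is the smallest $X_{t,i}$ among the kept coordinates, so coordinate $i$ is kept exactly when $X_{t,i}\ge r_t$. For $\mathbf w_t\ne0$,
$$r_t\ge r\iff\langle g^21_{x<r}\rangle_t\le\varepsilon^2\langle g^2\rangle_t\iff\langle g^21_{x<r}\rangle_t\le\alpha\langle g^21_{x\ge r}\rangle_t.\tag{2}$$
If $\mathbf w_t=0$ we set $r_t=0$.

**Definition 1 (Long run).** Fix $\phi$ and $\varepsilon$. A *long run* is a sequence of runs with dimensions $p$, step sizes $\eta$ and horizons $T$ such that
$$\eta\to0,\qquad\eta p\to\infty,\qquad\eta T\to\infty,$$
and such that $\mathbb E\langle x^m\rangle_0$ stays bounded for every $m$. The initial points are independent of the noise.

Let $I_\tau=\{t:T-\tau/\eta\le t\le T\}$. For a statistic $A_t$ and a number $a$, we write $A\preceq a$ if $\mathbb P(\max_{I_\tau}A_t>a+\delta)\to0$ for all $\tau,\delta>0$. We define $A\succeq a$ symmetrically. The long run *settles at* $r$ if $r_t\preceq r$ and $r_t\succeq r$.

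There is no upper bound on $T$ in this definition.

## 4 Steady States of NT-SGD

If the cut radius is frozen at $r$ and $\eta\to0$, the size of one coordinate has the stationary law
$$\nu_r(dx)=Z(r)^{-1}e^{-(\phi(x)-\phi(r))_+}\,dx,\qquad x\ge0.$$
Here $Z(r)=r+M(r)$, and we set
$$M(r)=\int_r^\infty e^{\phi(r)-\phi},\qquad D(r)=\int_0^rg^2,\qquad K(r)=\int_r^\infty g^2e^{\phi(r)-\phi}.$$
Under $\nu_r$, the discarded energy is $D/Z$ and the kept energy is $K/Z$. Integration by parts gives $K/Z=\nu_r(\phi'')$, the identity behind the feedback loop.

**Definition 2 (Equilibrium).** A radius $r$ is an *equilibrium* if $D(r)=\alpha K(r)$.

**Theorem 1 (Critical condition number).** *Let $L_c=L_c(\varepsilon)$ be given by (1).*

1. *If a long run settles at $r$, then $r$ is an equilibrium, and $\langle h\rangle_T\to\nu_r(h)$ in probability for every test function $h$.*
2. *If $L<L_c$, every $\phi\in\Phi_L$ has exactly one equilibrium.*
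3. *If $L>L_c$, some $\phi\in\Phi_L$ has at least three equilibria. For this $\phi$, two long runs of NT-SGD settle at different radii and have different limiting losses.*
4. *If $\varepsilon^2\le1/2$, every equilibrium satisfies $\nu_r(\phi)\le1+3(\varepsilon^4L)^{1/3}$.*

Jensen's inequality in (1) gives
$$L_c(\varepsilon)>\tfrac32(\varepsilon^{-2}+\varepsilon^{-4})>3.\tag{3}$$
The integral $\int_0^\infty e^{-s}\sqrt{1+cs}\,ds$ equals $1+c/2+o(c)$ as $c\to0$ and is asymptotic to $\sqrt{\pi c}/2$ as $c\to\infty$. Hence $L_c\to3$ as $\varepsilon\to1$, and $L_c\sim6/(\pi\varepsilon^4)$ as $\varepsilon\to0$. At four of the cut rates used by Zhou et al., the values are approximately as follows.

| Cut rate $\varepsilon^2$ | 10% | 20% | 50% | 90% |
|---|---|---|---|---|
| $L_c(\varepsilon)$ | 209 | 56 | 10.6 | 3.7 |

## 5 Long-Time Behavior of NT-SGD

Theorem 1 does not say how long a steady state survives in finite dimension, or whether a run must settle. We address these two points in turn.

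### 5.1 Exponentially Slow Mixing

**Theorem 2 (Two phases).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1)$ and $L\ge C_0\varepsilon^{-4}\theta^{-9}$, and put $a=(\varepsilon^4L)^{1/6}/10$. There is $\phi\in\Phi_L$ such that, for every sufficiently small $\eta$, some $c>0$ and all large $p$, each statement below holds with probability at least $1-e^{-cp}$.*

1. *If $\|\mathbf w_0\|_\infty\le1$ and $\|\mathbf w_0\|^2\ge p/4$, then for all $t\le e^{cp}$,*
$$r_t<a/2\qquad\text{and}\qquad\mathcal L(\mathbf w_t)\le8p/\theta.$$
2. *If at least half of the coordinates of $\mathbf w_0$ have size at least $2a$, then for all $t\le e^{cp}$,*
$$r_t\ge a\qquad\text{and}\qquad\mathcal L(\mathbf w_t)\ge a^2p/64.$$

The two regions are disjoint, so the mixing time in total variation is $e^{\Omega(p)}$, although $\phi$, $L$ and $\eta$ do not depend on $p$. The starting points are ordinary ones. With high probability, independent uniform weights on $[-1,1]$ fall under case 1, and those on $[-5a,5a]$ fall under case 2. For $\varepsilon^2\le1/2$, part 4 of Theorem 1 shows that the loss in case 2 reaches the largest order that an equilibrium allows.

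### 5.2 Forgetting the Initialization

**Theorem 3 (One phase).** *There is an absolute constant $c_0>0$ such that, if $\varepsilon^4L\le c_0$ and $\phi\in\Phi_L$, then $\phi$ has a unique equilibrium and every long run of NT-SGD settles at it.*

Thus the order $\varepsilon^{-4}$ in Theorem 2 cannot be improved within $\Phi_L$ as $\varepsilon\to0$. Our last result shows that fixing the number of kept components removes the transition.

**Theorem 4 (Top-$k$).** *Fix $\theta\in(0,1)$, and let $\tilde{\mathbf g}_t$ keep the $\lceil\theta p\rceil$ largest-magnitude components, with ties kept. For every $L$ and every $\phi\in\Phi_L$, every long run settles at the unique solution $r$ of $M(r)=\theta Z(r)$. Moreover, $\langle h\rangle_T\to\nu_r(h)$ in probability for every test function $h$.*

## 6 Conclusions

Energy-based truncation combined with injected noise can give a strongly convex problem two long-lived phases. We found the exact condition number at which several steady states become possible for identical separable losses. For small cut rates, we also located the transition from forgetting to exponentially slow mixing up to a constant factor.

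Two limitations remain. First, $C_0$ is large and $c_0$ is small: we have not proved exponential lifetimes for every $L>L_c$, nor that all runs settle for every $L<L_c$. Second, the positive results use exact gradients and Assumption 1. Theorem 2 is a counterexample, so it applies to every larger class of strongly convex problems.

## Appendix A: Auxiliary Lemmas

Throughout, $S$ is a standard exponential variable and $N$ is a standard normal variable. Define $G$ by $G(\phi(x))=g(x)$ for $x\ge0$. Then $(G^2)'=2\phi''\in[2,2L]$. Put $\mathcal D(u)=\int_0^uG$. A change of variables gives
$$D(r)=\mathcal D(\phi(r)),\qquad K(r)=\mathbb E\,G(\phi(r)+S),\qquad M(r)=\mathbb E\,G(\phi(r)+S)^{-1}.\tag{4}$$

**Lemma 1.** *The following hold on $[0,\infty)$.*

- (a) $g^3/(3L)\le D\le g^3/3$ and $D\ge\frac{2\sqrt2}3\phi^{3/2}$.
- (b) $K'=g(K-g)$ and $K\le\mathbb E\sqrt{g^2+2LS}\le\sqrt{g^2+2L}$.
- (c) $M$ is decreasing, $Z$ is increasing, and $gM\le\min\{1,\sqrt{\pi\phi}\}$.

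*Proof.* Differentiation gives $(g^3/3)'=g^2\phi''$, $K'=g(K-g)$ and $Z'=gM$. Together with (4) and the bounds on $(G^2)'$, these imply everything except the last bound. Since $\phi''$ is nondecreasing, $M\le\sqrt{\pi/(2\phi'')}$ and $g^2\le2\phi''\phi$. Hence $gM\le\sqrt{\pi\phi}$. ∎

We compare NT-SGD with independent one-dimensional chains. Call $b:[0,\infty)\to[0,\infty)$ *admissible* if it is Lipschitz and nondecreasing, $b\le g$, and $b=g$ on some half-line $[C_b,\infty)$. For $\eta\,\mathrm{Lip}(b)\le1$, the *$b$-chain* is
$$Y_{t+1}=\big|Y_t-\eta b(Y_t)+\sqrt{2\eta}\,\xi_t\big|.$$
Let $P_b$ be its kernel, and let $\nu^b$ have density proportional to $\exp(-\int_0^xb)$.

Multiplying $g$ by short linear ramps approximates $g1_{x\ge r}$ from above and from below by admissible drifts. Along these approximations, $\nu^b(h)\to\nu_r(h)$ for every test function $h$.

**Lemma 2 (Comparison).** *Let $b$ be admissible.*

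- (a) *The kernel $P_b$ is stochastically monotone. For any time $s$, one can couple $X$ with $b$-chains $Y_{\cdot,i}$ that start from $X_{s,i}$ and are conditionally independent given $X_s$. In this coupling, $X_{t,i}\le Y_{t,i}$ for all $i$ whenever $b\le g1_{x\ge r_{t'}}$ for all $s\le t'<t$. The same holds with both inequalities between states and between drifts reversed.*
- (b) *Started from $y$, $Y_t$ is stochastically dominated by $C_b+y+\sqrt2|N|$. The chain has a unique invariant law $\nu^{b,\eta}$, which is dominated by $C_b+\sqrt2|N|$.*
- (c) *Let $h=O(1+x^m)$ be a test function and let $\delta>0$. If $\eta$ is small enough and $\eta n$ is large enough, then*
$$|P_b^nh(y)-\nu^b(h)|\le\delta(1+y^{m+1})\quad\text{for all }y\ge0.$$
*In particular, $\nu^{b,\eta}(h)\to\nu^b(h)$ as $\eta\to0$.*

*Proof.* (a) The law of $|z+\sqrt{2\eta}N|$ is stochastically increasing in $z\ge0$. Generate each step of coordinate $i$ in both processes as the same random quantile of this law. The map $y\mapsto y-\eta b(y)$ is nonnegative and nondecreasing, so the order is preserved by induction.

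(b) We have $b(y)\ge y-C_b$. So $y\le C_b+z$ with $z\geq0$ implies $y-\eta b(y)\le C_b+(1-\eta)z$. By induction, $Y_t$ is dominated by $C_b+|A_t|$, where $A_0=y$ and $A_{t+1}=(1-\eta)A_t+\sqrt{2\eta}\xi_t$. The Gaussian $A_t$ has mean in $[0,y]$ and variance at most $2$. The drift bound and the positive transition density make the chain ergodic, which gives the second claim.

(c) For large $y$ the bound follows from (b). For bounded $y$, take any sequence with $\eta\to0$ and $\eta n\to\infty$. The chain is the absolute value of the Euler scheme for $dY=-b(Y)\,ds+\sqrt2\,dB$, with $b$ extended as an odd function. Since $b$ is Lipschitz, the scheme converges on bounded time intervals. The diffusion converges in law to its Gibbs measure. Both convergences are locally uniform in the starting point.

Apply them to the last $\lfloor\tau/\eta\rfloor$ steps, whose starting laws are uniformly tight by (b), and let $\tau\to\infty$. This shows that $Y_n$ converges in law to $\nu^b$. Finally, $h$ is continuous almost everywhere, and $h(Y_n)$ is uniformly integrable by (b). Integrating the resulting bound against $\nu^{b,\eta}$ gives the last claim. ∎

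The next two lemmas hold for both the energy rule and top-$k$. Both rules keep at least a fraction $\theta$ of the energy. Therefore, for every nondecreasing $q\ge0$,
$$\langle qg^21_{x\ge r_t}\rangle_t\ge\theta\langle qg^2\rangle_t.\tag{5}$$
Indeed, $qg^2(1_{x\ge r_t}-\theta)\ge q(r_t)g^2(1_{x\ge r_t}-\theta)$ pointwise, and the right side has nonnegative average. Since $x\le g\le Lx$, it follows that for $m\ge1$,
$$\langle x^{2m}1_{x\ge r_t}\rangle_t\ge\theta L^{-2}\langle x^{2m}\rangle_t.\tag{6}$$

**Lemma 3 (Drift).** *Along a long run, $\mathbb E\langle x^m\rangle_t$ is bounded uniformly in $t$ for every $m$. Let $h\ge0$ be even and $C^2$, with the local Lipschitz constant of $h''$ growing at most polynomially. Suppose that for some $\gamma>0$ and some function $B\ge0$,*
$$\langle h''-h'g1_{x\ge r_t}\rangle_t\le\gamma\big(\langle B\rangle_t-\langle h\rangle_t\big)\quad\text{for all }t.$$
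*Then $\langle B\rangle\preceq\beta$ implies $\langle h\rangle\preceq\beta$.*

*Proof.* The gradient step shrinks each kept coordinate by a factor of at most $1-\eta$. The noise adds $O(\eta(1+x^{2m-2}))$ to the mean of $x^{2m}$. By (6) and Young's inequality,
$$\mathbb E\langle x^{2m}\rangle_{t+1}\le(1-c\eta)\,\mathbb E\langle x^{2m}\rangle_t+C\eta,$$
with $c,C$ independent of $p,\eta,t$. This proves the moment bound.

Taylor's formula now gives
$$\langle h\rangle_{t+1}=\langle h\rangle_t+\eta\langle h''-h'g1_{x\ge r_t}\rangle_t+e_t.$$
The error $e_t$ is a martingale difference of variance $O(\eta/p)$ plus a term of absolute mean $O(\eta^{3/2})$. By Doob's inequality, its partial sums over $I_{\tau+\tau'}$ tend to zero uniformly, in probability. Summation by parts extends this to sums with geometric weights. With $s=\min I_{\tau+\tau'}$, iterating the recursion yields
$$\max_{I_\tau}\langle h\rangle_t\le\beta+e^{-\gamma\tau'/2}\langle h\rangle_s+o_{\mathbb P}(1).$$
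Since $\mathbb E\langle h\rangle_s$ is bounded, letting $\tau'\to\infty$ finishes the proof. ∎

For a long run, define
$$r_+=\inf\{r:r_t\preceq r\},\qquad r_-=\sup\{r:r_t\succeq r\}.$$

**Lemma 4 (Sandwich).** *We have $0\le r_-\le r_+<\infty$. For every test function $h$,*
$$\langle h\rangle\succeq\nu_{r_-}(h)\qquad\text{and}\qquad\langle h\rangle\preceq\nu_{r_+}(h).$$

*Proof.* Suppose $r_t\preceq r<\infty$. Take an admissible $b\le g1_{x\ge r+\delta}$ and start the coupling at $s=\min I_{\tau+\tau'}$. With probability tending to one, $X\le Y$ throughout this window.

For $\tau'$ large, Lemma 2(c) bounds the conditional mean of $\frac1p\sum_ih(Y_{t,i})$ by $\nu^b(h)+\delta'(1+\langle x^{m+1}\rangle_s)$ for all $t\in I_\tau$, where $\delta'>0$ is arbitrary. By Lemmas 2(b) and 3, the expected conditional variance is $O(1/p)$. Chebyshev's inequality and a union bound show that a fixed deviation occurs somewhere in $I_\tau$ with probability $O(1/(\eta p))\to0$.

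Since $\mathbb E\langle x^{m+1}\rangle_s$ is bounded, we get $\langle h\rangle\preceq\nu^b(h)$. Letting $\delta\to0$ and $b\to g1_{x\ge r}$ gives $\langle h\rangle\preceq\nu_r(h)$. In the same way, $r_t\succeq r$ implies $\langle h\rangle\succeq\nu_r(h)$.

It remains to prove $r_+<\infty$. The lower bound with $r=0$ gives $\langle g^2\rangle\succeq\nu_0(g^2)>0$. Lemma 3 with $h=x^4$ and constant $B$, together with (6), gives $\langle x^4\rangle\preceq C$. The claim follows from $\theta r_t^2\langle g^2\rangle_t\le L^2\langle x^4\rangle_t$. ∎

If $r<r_+$, then with probability not tending to zero, some $t$ in a fixed window has $r_t\ge r$. If $r>r_-$, the same is true of $r_t<r$. For the energy rule, (2) therefore gives two implications:
$$r<r_+,\quad\langle g^21_{x<r}\rangle\succeq d,\quad\langle g^21_{x\ge r}\rangle\preceq d'\quad\Longrightarrow\quad d\le\alpha d',\tag{7}$$
$$r>r_-,\quad\langle g^21_{x<r}\rangle\preceq d,\quad\langle g^21_{x\ge r}\rangle\succeq d'\quad\Longrightarrow\quad d\ge\alpha d'.\tag{8}$$

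## Appendix B: Proofs for Section 4

**Proof of Theorem 1.**

**Part 1.** Here $r_-=r_+=r$, so Lemma 4 gives convergence for test functions and for their differences. Applying (8) at radii decreasing to $r$ gives $D(r)\ge\alpha K(r)$, and so $r>0$. Applying (7) at radii increasing to $r$ gives the reverse inequality.

**Part 2.** Let $F=D-\alpha K$. By Lemma 1, $F(0)<0$, $F(r)\to\infty$ as $r\to\infty$, and
$$F'=\theta^{-1}g\,(g-\varepsilon^2K).$$
Suppose $F(r)=0$ and $F'(r)\le0$. At this point $g\le\varepsilon^2K$, so
$$g^3/3\ge D=\alpha K\ge g/\theta.$$
Thus $g^2\ge3/\theta$, and Lemma 1(b) gives
$$\varepsilon^{-2}\le K/g\le\mathbb E\sqrt{1+2LS/g^2}\le\mathbb E\sqrt{1+\tfrac23\theta LS}.$$
This means $L\ge L_c$. So if $L<L_c$, then $F'>0$ at every zero, and $F$ has exactly one zero.

**Part 3.** For small $\delta>0$, put $a^2=3(1+\delta)/\theta$ and define $L'$ by
$$\mathbb E\sqrt{1+2L'S/a^2}=(1+\delta)\varepsilon^{-2}.$$
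Since $L'\to L_c$ as $\delta\to0$, we may assume $1<L'<L$. First take $\phi''=1$ on $[0,a]$ and $\phi''=L'$ beyond $a$. Then $D(a)=a^3/3$ and $\varepsilon^2K(a)=(1+\delta)a$. Hence $F(a)=0$ and $F'(a)<0$. So there are $0<\rho_1<\rho_2<\rho_3$ with
$$F(0)<0,\qquad F(\rho_1)>0,\qquad F(\rho_2)<0,\qquad F(\rho_3)>0.$$
Replacing the jump of $\phi''$ by a short linear ramp preserves these four signs. This gives $\phi\in\Phi_L$ with at least three equilibria.

We now construct the runs. Fix $\eta$ and consider the chain with frozen drift $g1_{x\ge r}$. The proof of Lemma 2(b) applies to it. It has a unique invariant law $\nu_r^\eta$, dominated by $r+\sqrt2|N|$, with a positive density that is bounded uniformly in $r$. As $r'\to r$, every weak limit of $\nu_{r'}^\eta$ has a density and is therefore invariant for radius $r$. Hence
$$F^\eta(r)=\nu_r^\eta\big(g^21_{x<r}-\alpha g^21_{x\ge r}\big)$$
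is continuous in $r$.

By the monotone coupling, $\nu_r^\eta$ lies stochastically between the invariant laws of admissible drifts on either side of $g1_{x\ge r}$. Lemma 2(c) then gives $F^\eta(r)\to F(r)/Z(r)$ as $\eta\to0$. For small $\eta$, the function $F^\eta$ thus has a zero in $(0,\rho_1)$ and a zero in $(\rho_2,\rho_3)$.

Let $r^\eta$ be either zero and let $\nu=\nu^\eta_{r^\eta}$. Start NT-SGD with independent coordinates of law $\nu$. Let $\mathbf w_t^*$ have the same start and the same noise, but with the cut radius frozen at $r^\eta$. The sizes of its coordinates are independent with law $\nu$ at every time.

We claim that for each fixed $t$, as $p\to\infty$, both $\|\mathbf w_t-\mathbf w_t^*\|^2/p\to0$ and $r_t\to r^\eta$ in probability. The first statement holds at $t=0$. If it holds at time $t$, then the empirical law of $X_t$ converges to $\nu$, together with its second moment. The function $r\mapsto\nu(g^21_{x<r})$ is continuous and strictly increasing, so (2) gives $r_t\to r^\eta$. As $\nu$ has no atoms, the two processes make different truncation decisions on only $o_{\mathbb P}(p)$ coordinates. Since $g$ is Lipschitz and $\nu$ has a finite second moment, the first statement follows at time $t+1$.

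Finally, let $\eta\to0$ along a sequence on which $r^\eta$ converges. Take $T=\lceil\eta^{-2}\rceil$, and take $p\ge\eta^{-2}$ so large that
$$\mathbb P\Big(\max_{t\le T}|r_t-r^\eta|>\eta\Big)\le\eta.$$
The two choices of zero give long runs that settle in $[0,\rho_1]$ and in $[\rho_2,\rho_3]$. For $r'>r$, the density ratio $d\nu_{r'}/d\nu_r$ is nondecreasing and nonconstant. Hence $\nu_{r'}(\phi)>\nu_r(\phi)$, and the limiting losses differ.

**Part 4.** Here $\alpha\le2\varepsilon^2\le1$. At an equilibrium, Lemma 1 gives $g^3/(3L)\le\sqrt{g^2+2L}$. This forces $g\le2\sqrt L$, and so $K\le\sqrt{6L}$. Then
$$\tfrac{2\sqrt2}3\phi(r)^{3/2}\le D(r)\le2\varepsilon^2\sqrt{6L},$$
that is, $\phi(r)\le3(\varepsilon^4L)^{1/3}$. Under $\nu_r$, conditionally on $x>r$, the excess $\phi(x)-\phi(r)$ has density proportional to $e^{-s}/G(\phi(r)+s)$. Since $G$ is increasing, its mean is at most $1$. ∎

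## Appendix C: Proofs for Section 5.1

**Proof of Theorem 2.** We have $\varepsilon^2\sqrt L=1000a^3$ and $a\ge A\theta^{-3/2}$, where $A=C_0^{1/6}/10$ is a large absolute constant. Put $\ell=L^{-1/2}$, so that $a\ell\le10^{-3}$. Let $\phi''$ equal $1$ on $[0,a]$, equal $L$ on $[a+\ell,\infty)$, and be linear in between. Below, $c>0$ may depend on $\varepsilon,L,\eta$, but not on $p$ or $t$.

**Case 1: Small initialization.** Let $\delta=a^{-2}$ and $W(x)=(\varepsilon^2g^2+xg)1_{x>a}$. Let $h$ be the even convex $C^1$ function that equals $x^4$ on $[-a,a]$ and is affine on each side of this interval. We show that the conditions
$$\langle W\rangle_t\le\delta,\qquad\langle x^2\rangle_t\ge\tfrac14,\qquad\langle h\rangle_t\le H:=225/\theta^2\tag{9}$$
persist. They hold at $t=0$.

*(I) The conditions imply the conclusion.* Put $V=\langle x^21_{x\le a}\rangle_t$. By (9), $\frac15\le V\le15/\theta$. Hence $\langle\phi\rangle_t\le V/2+\delta\le8/\theta$. Moreover,
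$$\langle g^21_{x<a/2}\rangle_t-\varepsilon^2\langle g^2\rangle_t\ge\theta V-\frac{4H}{a^2}-\delta\ge\theta\Big(\frac15-\frac{901}{A^2}\Big)>0.$$
By (2), $r_t<a/2$.

*(II) The first condition persists.* Couple $X$ from time $0$ with $b$-chains, where $b\le g1_{x\ge a/2}$ is admissible. For $y\le1$, monotonicity and invariance give
$$P_b^tW(y)\le\nu^{b,\eta}(W)\big/\nu^{b,\eta}[1,\infty).$$
As $\eta\to0$ and then $b\to g1_{x\ge a/2}$, the right side tends to
$$\frac{e^{-3a^2/8}\big(\varepsilon^2K(a)+Z(a)\big)}{Z(a/2)-1}\le e^{-3a^2/8}(2000a^3+2a)<\frac\delta2.$$
Here we used $K(a)\le2\sqrt L$ and $Z(a)\le a+1/a$. So for a suitable $b$ and all small $\eta$, we have $\mathbb EW(Y_{t,i})\le\delta/2$ for all $t$ and $i$.

By Lemma 2(b), the independent variables $W(Y_{t,i})$, $i\le p$, are sub-exponential uniformly in $t$. By Bernstein's inequality, their average exceeds $\delta$ with probability at most $e^{-cp}$. If (9) holds at all times before $t$, then (I) and Lemma 2(a) give $X_t\le Y_t$, so this average bounds $\langle W\rangle_t$.

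*(III) The other two conditions persist.* Assume (9) at time $t$, and let $\mathbb E_t$ denote conditional expectation given the past. Since $\langle xg\rangle_t\le\langle x^2\rangle_t+\delta$,
$$\mathbb E_t\langle x^2\rangle_{t+1}\ge(1-2\eta)\langle x^2\rangle_t+2\eta(1-\delta)\ge\tfrac14+\eta.$$

The function $x^4-h$ is convex, so Jensen's inequality gives
$$\mathbb E\,h(z+\sqrt{2\eta}N)\le h(z)+12\eta z^2+12\eta^2.$$
Before the noise is added, a kept coordinate of size $x$ moves to some $z\in[0,(1-\eta)x]$, and then $h(z)\le(1-\eta)h(x)$. Therefore
$$\mathbb E_t\langle h\rangle_{t+1}\le(1-\eta)\langle h\rangle_t+\eta\langle x^41_{x<r_t}\rangle_t+12\eta\langle x^2\rangle_t+12\eta^2.$$
A pointwise comparison, followed by (2) and (9), gives
$$\big\langle x^4(1_{x<r_t}-\varepsilon^2)1_{x\le a}\big\rangle_t\le r_t^2\big\langle x^2(1_{x<r_t}-\varepsilon^2)1_{x\le a}\big\rangle_t\le r_t^2\delta\le1.$$
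So $\langle x^41_{x<r_t}\rangle_t\le\varepsilon^2\langle h\rangle_t+1$, and
$$\mathbb E_t\langle h\rangle_{t+1}\le(1-\theta\eta)H+\eta(25+180/\theta)\le H-20\eta.$$

Both $\langle h\rangle_{t+1}$ and $\langle x^2\rangle_{t+1}^{1/2}$ are $O(p^{-1/2})$-Lipschitz functions of $\boldsymbol\xi_t$. By Gaussian concentration, these two conditions fail at time $t+1$ with conditional probability at most $e^{-cp}$ for large $p$. A union bound over the first time at which (9) fails proves case 1, after decreasing $c$.

**Case 2: Large initialization.** Couple $X$ with $b$-chains, where now $b\ge g1_{x\ge a}$. Let $y\ge2a\ge x$. A chain started from $y$ dominates a stationary chain unless the latter starts above $2a$. Hence, for all $t$,
$$\mathbb P_y(Y_t\ge x)\ge\nu^{b,\eta}[x,2a].$$
We have $Z(a)\le5a/4$ and $\phi(a+3\ell)-\phi(a)\le3a\ell+9/2\le5$. It follows that
$$\nu_a[a+2\ell,2a]>\frac\ell{200a},\qquad\nu_a[a/2,2a]>\frac25.$$
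For a suitable $b$ and all small $\eta$, the same inequalities hold for $\nu^{b,\eta}$.

At least half of the chains start at or above $2a$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-cp}$, all $t\le e^{cp}$ satisfy
$$\frac1p\#\{i:Y_{t,i}\ge a+2\ell\}\ge\frac\ell{1000a},\qquad\frac1p\#\{i:Y_{t,i}\ge a/2\}\ge\frac18.$$

On this event we argue by induction. If $r_s\ge a$ for all $s<t$, then $X_t\ge Y_t$. Since $g(a+2\ell)\ge\sqrt L$,
$$\varepsilon^2\langle g^2\rangle_t\ge\frac{\varepsilon^2\sqrt L}{1000a}=a^2\ge\langle g^21_{x<a}\rangle_t.$$
By (2), $r_t\ge a$. The second counting bound gives $\langle\phi\rangle_t\ge\phi(a/2)/8=a^2/64$. ∎

## Appendix D: Proofs for Section 5.2

**Proof of Theorem 3.** Take $c_0\le1/16$, so that $\theta\ge3/4$. By (3) and Theorem 1, the equilibrium is unique, and it suffices to prove $r_-=r_+$.

Subscripts $\pm$ on $g,D,K,M,Z$ denote values at $r_\pm$. Put $u_\pm=\phi(r_\pm)$, and suppose for contradiction that $\Delta=u_+-u_->0$. In this proof, $C$ denotes absolute constants.

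**Step 1: An inequality at $r_-$.** Since $Z_+\ge Z_-$, the densities satisfy $\nu_{r_+}\le e^\Delta\nu_{r_-}$. Write
$$g^21_{x<r}=\min\{g,g(r)\}^2-g(r)^21_{x\ge r}.$$
Apply Lemma 4 and (8), and let $r\downarrow r_-$. This gives
$$\alpha K_-\le e^\Delta(D_-+g_-^2M_-)-g_-^2M_-\le e^\Delta(D_-+\Delta g_-^2M_-).\tag{10}$$

**Step 2: The discarded energy at $r_+$.** Let $u=\min\{u_+,1/50\}$, let $\rho>0$ satisfy $\phi(\rho)=u$, and put
$$\Delta'=\max\{u-u_-,0\},\qquad y=\rho-(e^{\Delta'}-1)M(\rho).$$
By Lemma 1(c), $gM\le0.26$ on $[0,\rho]$. Hence $g(\rho)(\rho-y)\le0.3\Delta'$. Since $\Delta'\le u\le\rho g(\rho)$, we have $y>0$. By convexity,
$$\phi(y)\ge u-0.3\Delta'\ge0.7u.\tag{11}$$
Also $y<r_+$, because either $\rho<r_+$ or $\Delta'=\Delta>0$.

Let $f=\min\{g,g(y)\}^2$. Then
$$Z_+\nu_{r_-}(f)\ge e^{-\Delta'}\int_0^\infty fe^{-(\phi-u)_+}=e^{-\Delta'}D(y)+g(y)^2M(\rho),$$
where the equality uses $\rho-y+M(\rho)=e^{\Delta'}M(\rho)$.

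For $y\le r<r_+$, we have $g^21_{x<r}\ge f-g(y)^21_{x\ge r}$ and $Z_+\nu_{r_+}[r,\infty)=r_+-r+M_+$. Since $M_+\le M(\rho)$, Lemma 4 gives
$$\langle g^21_{x<r}\rangle\succeq\big(e^{-\Delta'}D(y)-g(y)^2(r_+-r)\big)/Z_+.\tag{12}$$

**Step 3: The kept energy at $r_+$.** Lemma 4 gives $\langle g^21_{x\ge r}\rangle\preceq(K_++o(1))/Z_+$ as $r\uparrow r_+$. We claim that also, for $r$ close to $r_+$,
$$\langle g^21_{x\ge r}\rangle\preceq C\sqrt L/Z_+.\tag{13}$$
Define $u_0$ by $G(u_0)^2=4L$, and let $\Lambda=u_+-u_0$. If $\Lambda\le1$, then $K_+\le\sqrt{8L}$, and (13) follows.

If $\Lambda>1$, put $v=(\phi-u_0)_+$ and $h=v^3$. Where $v>0$, we have $4\phi''\le4L\le g^2\le4L+2Lv$. By (5),
$$\langle h''-h'g1_{x\ge r_t}\rangle_t\le\langle6vg^2+3v^2\phi''-3\theta v^2g^2\rangle_t\le\big\langle g^2(6v-\tfrac32v^2)\big\rangle_t.$$
Pointwise,
$$g^2(6v-\tfrac34v^2)\le240L\,1_{v>0},\qquad\tfrac34g^2v^2\ge\frac L\Lambda v^31_{v\le3\Lambda}.$$
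So Lemma 3 applies with $\gamma=L/\Lambda$ and the test function $B=240\Lambda1_{v>0}+v^31_{v>3\Lambda}$.

Under $\nu_{r_+}$, the density of $v$ on $(0,\infty)$ is at most $e^{-(v-\Lambda)_+}/(2\sqrt LZ_+)$. Lemmas 3 and 4 therefore give
$$\langle v^3\rangle\preceq\nu_{r_+}(B)\le C\Lambda^2/(\sqrt LZ_+).$$
Where $v\ge\Lambda/2$, we have $g^2\le10Lv\le40Lv^3/\Lambda^2$. This proves (13).

**Step 4: The contradiction.** Combining (7), (12) and Step 3, and letting $r\uparrow r_+$, we obtain
$$e^{-\Delta'}D(y)\le\alpha\min\{K_+,C\sqrt L\}.\tag{14}$$
If $u_+>1/50$, then (11) and Lemma 1(a) bound the left side below by a positive absolute constant. This is impossible for small $c_0$, because $\alpha\sqrt L\le\frac43\sqrt{c_0}$. Hence $u=u_+\le1/50$ and $\Delta'=\Delta$.

From $K'\le gK$ we get $K_+\le e^\Delta K_-$. Since $\mathcal D$ is convex and $g_-M_-\le0.3$, we also have $D_-+\Delta g_-^2M_-\le\mathcal D(u_-+0.3\Delta)$. Now (11), (14) and (10) give
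$$\mathcal D(u_+-0.3\Delta)\le D(y)\le\alpha e^{2\Delta}K_-\le e^{3\Delta}\mathcal D(u_-+0.3\Delta).$$
The ratio $\mathcal D(s)/s$ is increasing, so
$$3\Delta\ge\log\frac{u_+-0.3\Delta}{u_-+0.3\Delta}\ge\frac{0.4\Delta}{u_+}\ge20\Delta.$$
This contradicts $\Delta>0$. ∎

**Proof of Theorem 4.** For top-$k$, we have $r_t\ge r$ if and only if $\langle1_{x\ge r}\rangle_t\ge\theta$. Lemma 4 and the argument for (7) and (8) give
$$\nu_{r_+}[r,\infty)\ge\theta\quad\text{for }r<r_+,\qquad\nu_{r_-}[r,\infty)\le\theta\quad\text{for }r>r_-.$$
Taking limits,
$$\frac{M(r_-)}{Z(r_-)}\le\theta\le\frac{M(r_+)}{Z(r_+)}.$$
By Lemma 1(c), the function $M/Z=(1+r/M)^{-1}$ decreases strictly from $1$ to $0$. Since $r_-\le r_+$, both equal the unique solution of $M=\theta Z$. Lemma 4 then gives the convergence of $\langle h\rangle_T$. ∎
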